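# Exact Minimax and Adaptive Rates for Gaussian Deconvolution with Posterior-Density Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution under Gaussian error when the latent density is a Gaussian smoothing of a subgaussian law. For this class, Di Marzio, Fensore, Passamonti and Pulcini obtained the rate $n^{-\vartheta/3}$, up to logarithms, where $\vartheta$ is a variance ratio. We determine the minimax risk up to constant factors. In every $L^q$ norm it is $n^{-\theta/2}(\log n)^{(1-\theta)/2}$, with an explicit $\theta>\vartheta$. No estimator attains this rate simultaneously over all smoothing scales. The best simultaneous rate is exactly $n^{-\theta/2}(\log n)^{1/2}$, and a constrained likelihood estimator attains it without knowing any class parameter. The upper bounds rest on an inverse inequality of sharp order that places no tail restriction on the fitted density. Posterior reconstruction preserves both rates in $L^1$, with no complexity condition on the first stage.

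## 1. Introduction

Suppose that a variable with density $f_0$ can be recorded only after independent noise has been added. The data are
$$Y_i=X_i+\varepsilon_i,\qquad X_i\sim f_0,\quad \varepsilon_i\sim N(0,\sigma_\varepsilon^2),\qquad i=1,\dots,n,$$
where all variables are independent and $\sigma_\varepsilon>0$ is known. Over Sobolev classes, $f_0$ can be recovered only at logarithmic rates (Fan, 1991). Polynomial rates become possible when $f_0$ has a Gaussian factor. Let $\phi_\tau$ be the $N(0,\tau^2)$ density, fix $C_0\ge1$, and put
$$\mathcal C(\tau,s)=\bigl\{\phi_\tau*Q_0:\ Q_0([-t,t]^c)\le C_0e^{-t^2/(2s^2)}\text{ for all }t\ge0\bigr\},\qquad 
\mathcal C_G=\bigcup_{\underline\tau\le\tau\le\overline\tau}\mathcal C(\tau,s),$$
where $s>0$ and $0<\underline\tau\le\overline\tau<\infty$.

Di Marzio et al. (2026) estimate $f_0\in\mathcal C_G$ by penalized likelihood over Gaussian mixtures whose scales exceed a known floor $\underline\sigma_G\le\underline\tau$. They then average the fitted conditional densities. Their strongest Gaussian result, Theorem 5, gives both estimators the $L^1$ rate $n^{-\vartheta(\underline\sigma_G)/3}$, up to logarithms, where $\vartheta(\tau)=\tau^2/(\tau^2+\sigma_\varepsilon^2)$. They make no optimality claim, and they list adaptation to the scale as an open problem.

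Fourier methods give $n^{-\vartheta(\tau)/2}$, up to logarithms, and can do so adaptively (Comte, Rozenholc and Taupin, 2006; Lacour, 2006; see also Butucea and Tsybakov, 2008). Kim and Sen (2026) obtain polynomial rates for a smooth nonparametric maximum-likelihood estimator with an estimated scale. Their optimality statement concerns the leading exponent. Do and Dao (2026) use a Mehler expansion matched to a subgaussian tail bound to find the exact order of recovery from noiseless moments, and they deduce an upper bound for noisy samples. Polynomial methods also give sharp comparison inequalities for Gaussian mixtures at a single noise level (Chen and Wu, 2026; Jung and Gao, 2026).

Our first contribution is the minimax risk on $\mathcal C_G$, with no logarithmic gap between the bounds. Our second is the exact cost of adaptation, which is a factor $(\log n)^{\theta/2}$. Such costs are familiar for pointwise estimation (Lepski, 1990; Brown and Low, 1996), and Tsybakov (2000) found one for $L^2$ loss in severely ill-posed sequence models. Here the same cost occurs in every $L^q$ norm. The table compares the rates on $\mathcal C(\tau,s)$, with the floor set at $\tau$.

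| Result | Rate | Power of $1/n$ when $\tau=s=\sigma_\varepsilon$ |
|---|---|---|
| Di Marzio et al. (2026) | $n^{-\vartheta/3}$, up to logarithms | 0.167 |
| Fourier inversion | $n^{-\vartheta/2}$, up to logarithms | 0.250 |
| Minimax rate (Theorem 2) | $n^{-\theta/2}(\log n)^{(1-\theta)/2}$ | 0.335 |
| Adaptive rate (Theorem 3) | $n^{-\theta/2}(\log n)^{1/2}$ | 0.335 |

The proofs diagonalize the latent and observed convolutions in one Hermite system. To handle a fitted mixing law with uncontrolled tails, we bound the truncation error by a sum of squares whose integrals can be estimated from the data. This follows the idea of the Chebyshev–Markov–Stieltjes inequalities. The lower bounds use Hermite perturbations, as in Kim (2014), with cancellations chosen to give the exact logarithmic power.

Section 2 defines the estimators, Section 3 gives the stability results, and Section 4 gives the rates. Section 5 lists open problems. All proofs are in the Supporting Information that follows.

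## 2. Constrained likelihood estimation and posterior reconstruction

For a latent density $f$, write $g_f=f*\phi_{\sigma_\varepsilon}$ and $\ell_n(f)=\sum_i\log g_f(Y_i)$. Let $\mathbb P_f$ be the law with density $g_f$, put $g_0=g_{f_0}$ and $\mathbb P_0=\mathbb P_{f_0}$, and let $\mathbb P_n$ be the empirical measure. The models
$$\mathcal M_\tau=\{\phi_\tau*Q:\ Q\text{ a probability measure}\}$$
decrease as $\tau$ increases. We write $L=\log n$, $d_{\rm H}^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $\chi^2(g,g')=\int(g-g')^2/g'$. The norm $\|\cdot\|=\|\cdot\|_1+\|\cdot\|_\infty$ dominates every $L^q$ norm. Constants $c,C$ may change between occurrences. In upper bounds they depend only on $\sigma_\varepsilon$, $C_0$ and a compact subset of $(0,\infty)^2$ containing $(\tau,s)$.

Put $\sigma^2=\tau^2+\sigma_\varepsilon^2$ and $S=s^2+\sigma^2$. Define $\kappa,\lambda>0$ and the exponent $\theta$ by
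$$\cosh2\kappa=\frac S{s^2},\qquad \tanh\lambda=\frac{\tau^2}{s^2+\tau^2}\coth2\kappa,\qquad \theta=\theta(\tau,s)=\frac\lambda\kappa. \tag{1}$$
Then $\tanh^2\kappa=\sigma^2/(2s^2+\sigma^2)$ and $\tanh\lambda/\tanh\kappa=\tau^2S/\{\sigma^2(s^2+\tau^2)\}<1$. The subtraction formula gives
$$\tanh(\kappa-\lambda)=\frac{\sigma_\varepsilon^2\coth\kappa}{2s^2+\sigma^2+\tau^2}<\{1-\vartheta(\tau)\}\tanh\kappa .$$
As $\tau$ grows, $\kappa$ has positive derivative and $\kappa-\lambda$ decreases. Together with the concavity of $\tanh$, this yields
$$\vartheta(\tau)<\theta(\tau,s)<1,\qquad \partial_\tau\theta(\tau,s)>0. \tag{2}$$
The same identity shows that $\theta\to\vartheta(\tau)$ as $s\to\infty$ and $\theta\to1$ as $s\to0$.

Let $h_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the orthonormal Hermite functions. To each pair $(\tau,s)$ we attach the bounded functions
$$\psi_k(y)=e^{y^2/(4S)}h_k(\alpha y),\qquad \alpha^2=\frac{\coth\kappa}{2S}.$$
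A density $f$ *passes the test $(\tau,s,k)$ at level $z$* if
$$|(\mathbb P_f-\mathbb P_n)\psi_k|\le\Bigl(\frac{2z\,\mathbb P_n\psi_k^2}{n}\Bigr)^{1/2}+\frac{6z\|\psi_k\|_\infty}{n}. \tag{3}$$
Theorem 1 of Audibert, Munos and Szepesvári (2009) concerns i.i.d. variables in an interval of length $b$, with empirical variance $V_n$. It states that the sample mean is within $(2zV_n/n)^{1/2}+3bz/n$ of its expectation with probability at least $1-3e^{-z}$. Hence $f_0$ fails (3) with probability at most $3e^{-z}$.

Let $\mathcal T_n=\{i/L:1\le i\le L^2\}$. Call $f$ *feasible* if it passes, at level $L$, all tests with $\tau,s\in\mathcal T_n$ and $0\le k\le L^2$. Let $\widetilde\tau$ be the largest $t\in\mathcal T_n$ for which $\mathcal M_t$ has a feasible element. The estimator $\widetilde f$ is a measurably chosen feasible element of $\mathcal M_{\widetilde\tau}$ whose log-likelihood is within one of the supremum over such elements. If $\widetilde\tau$ does not exist, set $\widetilde f=\phi_1$.

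For each $t$, this problem has a concave objective and linear constraints in $Q$. Selecting the largest Gaussian factor compatible with the data goes back to Donoho (1988), and Kim and Sen (2026) also build on it. Our guarantees come from the constraints (3) and the choice of $\widetilde\tau$. The likelihood only selects among the feasible fits.

The posterior reconstruction of Di Marzio et al. (2026) is
$$\mathcal R_n(f)(x)=\frac1n\sum_{i=1}^nq_f(x\mid Y_i),\qquad q_f(x\mid y)=\frac{f(x)\phi_{\sigma_\varepsilon}(y-x)}{g_f(y)}.$$
Its population version is $\mathcal R_0(f)=\mathbb P_0q_f$.

## 3. Stability theory

### 3.1. Inverse stability

The first result bounds the latent error by finitely many observed moments. Only the true density must satisfy a tail condition.

**Proposition 1 (Moment inequality).** *Let $f_0\in\mathcal C(\tau,s)$ and $f\in\mathcal M_\tau$. For every even $m\ge C$,*
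$$\|f-f_0\|\le C\bigl(\sqrt m\,e^{-\lambda m}+\Delta_m\bigr),\qquad 
\Delta_m=\sum_{k=0}^m(k+1)^{-1/4}e^{(\kappa-\lambda)k}|(\mathbb P_f-\mathbb P_0)\psi_k|.$$

*Proof.* See Section S1.

Optimizing $m$ leads to the modulus
$$\omega(\epsilon)=\omega_{\tau,s}(\epsilon)=\epsilon^{\theta}\{\log(1/\epsilon)\}^{(1-\theta)/2}.$$

**Theorem 1 (Exact order of inverse stability).**

*(i) If $f_0\in\mathcal C(\tau,s)$, $f\in\mathcal M_\tau$ and $d_{\rm H}(g_f,g_0)\le\epsilon\le c$, then $\|f-f_0\|\le C\omega(\epsilon)$.*

*(ii) Fix $\tau<\tau'<(\tau^2+s^2)^{1/2}$. There are $f_*\in\mathcal C(\tau,s)\cap\mathcal C(\tau',s)$ and $c>0$ such that, for every sufficiently small $\epsilon$, some $f_\epsilon\in\mathcal C(\tau,s)$ satisfies*
$$\chi^2(g_{f_\epsilon},g_{f_*})\le\epsilon^2,\qquad \|f_\epsilon-f_*\|_q\ge c\,\omega(\epsilon)\quad(1\le q\le\infty).$$

*Proof.* See Section S1.

Since $d_{\rm H}^2\le\chi^2$, part (ii) shows that part (i) is sharp up to a constant. The density $f_*$ is fixed and also belongs to a smoother class. This is what makes adaptation costly.

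### 3.2. Rate preservation under posterior reconstruction

Di Marzio et al. (2026) control posterior averaging through the entropy of their sieve. Under Gaussian error, no sieve is needed.

**Proposition 2 (Uniform posterior stability).** *For $f_0\in\mathcal C(\tau,s)$ there is a random variable $U_n\ge0$ with $\mathbb EU_n\le Cn^{-1/2}$ such that, simultaneously for all densities $f$,*
$$\|\mathcal R_n(f)-f_0\|_1\le2\|f-f_0\|_1+U_n .$$

*Proof.* See Section S1.

## 4. Exact rates under Gaussian error

### 4.1. The minimax rate

**Theorem 2 (Minimax risk).** *Let $\theta=\theta(\underline\tau,s)$. For every $1\le q\le\infty$,*
$$\inf_{T_n}\ \sup_{f_0\in\mathcal C_G}\mathbb E\|T_n-f_0\|_q\ \asymp\ n^{-\theta/2}(\log n)^{(1-\theta)/2},$$
*where the infimum is over all estimators. One density estimator attains this order for all $q$, and its posterior reconstruction attains it for $q=1$.*

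*Proof.* See Section S1.

The case $\underline\tau=\overline\tau$ gives the minimax risk on each $\mathcal C(\tau,s)$. These classes are not nested in $\tau$, so the result for their union needs a separate argument.

### 4.2. The adaptive rate

**Theorem 3 (Exact cost of adaptation).** *Let $\tau,s>0$, $\theta=\theta(\tau,s)$ and $1\le q\le\infty$.*

*(i) For all large $n$, the estimator of Section 2 satisfies*
$$\sup_{f_0\in\mathcal C(\tau,s)}\mathbb E\bigl\{\|\widetilde f-f_0\|_q+\|\mathcal R_n(\widetilde f)-f_0\|_1\bigr\}\le Cn^{-\theta/2}(\log n)^{1/2}.$$

*(ii) Fix $\tau<\tau'<(\tau^2+s^2)^{1/2}$ and $\delta>0$. Suppose that estimators $T_n$ satisfy $\sup_{f_0\in\mathcal C(\tau',s)}\mathbb E\|T_n-f_0\|_q\le n^{-\theta/2-\delta}$ for all large $n$. Then, for some $c>0$ and all large $n$,*
$$\sup_{f_0\in\mathcal C(\tau,s)}\mathbb E\|T_n-f_0\|_q\ge c\,n^{-\theta/2}(\log n)^{1/2}.$$

*Proof.* See Section S1.

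By (2), any estimator within a factor $n^{o(1)}$ of the minimax risk on all the classes meets the hypothesis of (ii) at every $(\tau,s)$. It therefore loses a factor of order at least $(\log n)^{\theta/2}$ on every class. The estimator $\widetilde f$ loses no more than this.

### 4.3. Consequences for the regularized sieve

Theorem 1 also applies to the estimator $\widehat f$ in Theorem 5 of Di Marzio et al. (2026). Let $L_3$ be the third iterate of $x\mapsto\log(e\vee x)$ at $n$. That estimator maximizes $\ell_n(f)-(3K-1)L_3L/2$ over $K$-component Gaussian mixtures with $K\le\max\{2,(n/L_3)^{1/3}\}$. The weights are at least $n^{-u}$, with $u>1$, and the locations are bounded by $C_M\sqrt L$. The scales lie in a fixed interval $[\underline\sigma_G,\overline\sigma_G]\supset[\underline\tau,\overline\tau]$ with $\underline\sigma_G>0$.

**Corollary 1 (Rates for the original estimators).** *Let $f_0\in\mathcal C(\tau,s)$ with $\tau\in[\underline\tau,\overline\tau]$, let $C_M\ge2s$, and put $\theta_G=\theta\bigl(\underline\sigma_G,(s^2+\tau^2-\underline\sigma_G^2)^{1/2}\bigr)$. Then $d_{\rm H}(g_{\widehat f},g_0)=O_p(n^{-1/2}LL_3^{1/2})$ and*
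$$\|\widehat f-f_0\|+\|\mathcal R_n(\widehat f)-f_0\|_1=O_p\bigl(n^{-\theta_G/2}L^{(1+\theta_G)/2}L_3^{\theta_G/2}\bigr).$$

*Proof.* See Section S1.

By (2), the exponent $\theta_G/2$ exceeds $\vartheta(\underline\sigma_G)/2$, and hence the earlier exponent $\vartheta(\underline\sigma_G)/3$.

**Remark 1.** Wang and Li (2026) prove that the unconstrained maximum-likelihood estimator of a univariate Gaussian location mixture has squared Hellinger risk $O(\log n/n)$ under subgaussian mixing. By Theorem 1(i), the likelihood maximizer over $\mathcal M_\tau$ therefore has latent error $O_p\{n^{-\theta/2}(\log n)^{1/2}\}$ when $\tau$ is known. None of our other results uses their theorem.

## 5. Limitations and open problems

We have identified the minimax and adaptive risks up to constants, but not the constants themselves. The lower bound for adaptation concerns expected loss and an unknown smoothing scale. It does not determine the cost when only $s$ is unknown. We also do not know whether an unconstrained likelihood maximizer attains the rate of Theorem 2 when $\tau$ is known. The numerical behavior of $\widetilde f$ and the multivariate problem remain to be studied.

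---

# Supporting Information

Section S1 proves the results of the paper from four lemmas established in Section S2. Throughout,
$$p=\tanh2\kappa,\qquad \beta=\frac1{s\sqrt p},\qquad b_k(u)=e^{u^2/(2s^2)}h_k(\beta u),\qquad G_j(u)=e^{u^2/(2s^2)}h_j(\beta u/\sqrt2)^2 .$$
Both $b_k$ and $G_j$ are bounded, because $p<1$.

## S1. Proofs of the main results

### Proof of Proposition 1

Write $f=\phi_\tau*Q$, $f_0=\phi_\tau*Q_0$, $d_k=\int b_k\,d(Q-Q_0)$ and $r=\sqrt m\,e^{-\lambda m}+\Delta_m$. By Lemma S2,
$$\sum_{k\le m}(k+1)^{-1/4}e^{-\lambda k}|d_k|\le C\Delta_m. \tag{S1}$$

Fix $j\le m/2$. The function $G_j$ is even, so the tail condition and (H1) give
$$\int G_j\,dQ_0\le G_j(0)+C_0\int_0^\infty|G_j'(u)|e^{-u^2/(2s^2)}du\le C+C\int\bigl(|y|h_j^2+|h_jh_j'|\bigr)dy\le C\sqrt m .$$
The function $h_j(x/\sqrt2)^2$ is $e^{-x^2/2}$ times a polynomial of degree $2j$. Thus $G_j=\sum_{k\le2j}v_{jk}b_k$, with $v_{jk}=\int h_j(x/\sqrt2)^2h_k(x)\,dx$. Hölder's inequality and Lemma S1 give $|v_{jk}|\le C\|h_j\|_3^2\|h_k\|_3\le C(k+1)^{-1/4}$. By (S1),
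$$e^{-\lambda m}\int G_j\,d(Q+Q_0)\le Cr,\qquad j\le m/2. \tag{S2}$$

Let $e_k$ be as in Lemma S2, and let $J$ and $\rho^*$ be as in Lemma S4. Then
$$f-f_0=R+\int_J\phi_\tau(\cdot-u)\,d(Q-Q_0)(u),\qquad R=\sum_{k<m}d_ke_k+\int\rho^*(\cdot,u)\,d(Q-Q_0)(u).$$
Lemma S2 and (S1) bound the norm of the first term of $R$ by $Cr$. Lemma S4 and (S2) do the same for the second. Since $\int(f-f_0)=0$, it follows that $Q(J)\le Q_0(J)+Cr$.

Finally, $p\cosh^2\kappa\ge\frac12\sinh2\kappa\ge\kappa$, so
$$Q_0(J)\le C_0\exp(-mp\cosh^2\kappa)\le C_0e^{-\kappa m}\le C_0r.$$
The integral over $J$ therefore also has norm at most $Cr$. ∎

### Proof of Theorem 1

**(i)** Let $m=m(\epsilon)$ be the smallest even integer with $\epsilon e^{\kappa m}\ge\{\log(1/\epsilon)\}^{1/2}$. Then
$$m\asymp\log(1/\epsilon),\qquad \epsilon e^{\kappa m}\asymp\sqrt m,\qquad \sqrt m\,e^{-\lambda m}\asymp\omega(\epsilon).$$
The bounds on $\psi_k$ in Lemma S2 give
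$$\begin{aligned}
&\sum_{k\le m}(1+m-k)(k+1)^{-1/4}e^{(\kappa-\lambda)k}\bigl\{\epsilon(\mathbb P_0\psi_k^2)^{1/2}+\epsilon^2\|\psi_k\|_\infty\bigr\}\\
&\qquad\le C\epsilon e^{(\kappa-\lambda)m}+C\epsilon^2m^{-1/2}e^{(2\kappa-\lambda)m}\le C\omega(\epsilon).
\end{aligned} \tag{S3}$$
The factor $1+m-k$ is included for the proof of Theorem 2. From $g_f-g_0=2\sqrt{g_0}(\sqrt{g_f}-\sqrt{g_0})+(\sqrt{g_f}-\sqrt{g_0})^2$ we obtain
$$|(\mathbb P_f-\mathbb P_0)\psi_k|\le2\epsilon(\mathbb P_0\psi_k^2)^{1/2}+\epsilon^2\|\psi_k\|_\infty .$$
Proposition 1 and (S3) prove (i).

**(ii)** *The base density.* Put $v^2=\tau'^2-\tau^2$ and $s'^2=s^2-v^2>0$. Let $U$ have density $|u|e^{-u^2/(2s'^2)}/(2s'^2)$, so that $\Pr(|U|>t)=e^{-t^2/(2s'^2)}$. Let $Z$ be an independent standard normal variable, let $Q_*$ be the law of $U+vZ$, and set $f_*=\phi_\tau*Q_*$. Then $f_*\in\mathcal C(\tau',s)$.

On $t>0$, the bounded function $F(t,T)=\Pr(|U+\sqrt TZ|>t)$ solves $\partial_TF=\frac12\partial_t^2F$, with $F(0,T)=1$. The function $\exp[-t^2/\{2(s'^2+T)\}]$ is a supersolution with the same initial and boundary values. The maximum principle gives $Q_*([-t,t]^c)\le e^{-t^2/(2s^2)}$, so $f_*\in\mathcal C(\tau,s)$.

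Completing the square in the convolutions shows that the density $\pi_*$ of $Q_*$ and the observed density satisfy
$$\pi_*(u)\asymp(1+|u|)e^{-u^2/(2s^2)},\qquad g_{f_*}(y)\asymp(1+|y|)e^{-y^2/(2S)}. \tag{S4}$$

*The perturbation.* For large odd $m$, let
$$P(x)=m^{-1/4}x\{h_m'(x)+e^{2\kappa}h_{m+2}'(x)\}.$$
This function is odd, and $|P(x)|\le C|x|$ by Lemma S1. For a small fixed $\eta>0$, (S4) shows that $\pi_1(u)=\pi_*(u)+\eta e^{-u^2/(2s^2)}P(\beta u)$ is nonnegative. By oddness it has the same mass and the same two-sided tails as $\pi_*$. Hence $f_1=\phi_\tau*\pi_1\in\mathcal C(\tau,s)$.

By (H1),
$$2xh_k'=\sqrt{k(k-1)}\,h_{k-2}-h_k-\sqrt{(k+1)(k+2)}\,h_{k+2}.$$
Let $P_a$ be obtained from $P$ by multiplying the coefficient of $h_k$ by $e^{-ak}$. For fixed $a$,
$$P_a=\tfrac12m^{3/4}e^{-am}\Bigl[e^{2a}\bigl(h_{m-2}+e^{2(\kappa-a)}h_m\bigr)-e^{-2a}\bigl(h_{m+2}+e^{2(\kappa-a)}h_{m+4}\bigr)+\zeta_a\Bigr], \tag{S5}$$
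where $\zeta_a$ is a combination of the same four functions with coefficients $O(1/m)$. Lemma S2 and orthonormality give, with positive constants $c',c''$ independent of $m$,
$$(g_{f_1}-g_{f_*})(y)=c'e^{-y^2/(4S)}P_\kappa(\alpha y),\qquad (f_1-f_*)(w)=c''e^{-\gamma w^2}P_\lambda(\alpha_1w).$$

*The observed distance.* At $a=\kappa$, the main terms of (S5) come in pairs
$$h_{k-1}+h_{k+1}=\sqrt{2/k}\,xh_k+O(1/k)h_{k+1}.$$
Since $\int|x|h_k^2\le C\sqrt k$, each pair satisfies $\int(h_{k-1}+h_{k+1})^2/(1+|x|)\,dx\le Ck^{-1/2}$. By (S4),
$$\chi^2(g_{f_1},g_{f_*})\le C\int\frac{P_\kappa(x)^2}{1+|x|}\,dx\le C_1me^{-2\kappa m}.$$

*The latent distance.* At $a=\lambda$, (H5) shows that the bracket in (S5) equals
$$2\sinh(2\lambda)\,(e^{2(\kappa-\lambda)}-1)\,h_m+o(m^{-1/4})$$
uniformly on compact sets. The coefficient of $h_m$ is positive. Using (H5) again,
$$\|f_1-f_*\|_q\ge\tfrac12\int_{-1}^1|f_1-f_*|\ge c\sqrt m\,e^{-\lambda m}.$$
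Take the smallest odd $m$ with $C_1me^{-2\kappa m}\le\epsilon^2$. Then $\sqrt m\,e^{-\lambda m}\asymp\omega(\epsilon)$, and $f_\epsilon=f_1$ has the required properties. ∎

### Proof of Proposition 2

Choose $B$ such that $\int_{-B}^Bf_0\ge3/4$ throughout the class. If $\int_{-B}^Bf<1/4$, then $\|f-f_0\|_1\ge1$ and the inequality is trivial.

Otherwise $g_f(y)\ge\phi_{\sigma_\varepsilon}(|y|+B)/4$. Jensen's inequality gives
$$\exp\Bigl\{\frac{\mathbb E_f[(X-y)^2\mid Y=y]}{2\sigma_\varepsilon^2}\Bigr\}\le\frac1{\sqrt{2\pi}\,\sigma_\varepsilon\, g_f(y)}\le4e^{(|y|+B)^2/(2\sigma_\varepsilon^2)}.$$
Since $\partial_yq_f(x\mid y)=\sigma_\varepsilon^{-2}\{x-\mathbb E_f(X\mid Y=y)\}q_f(x\mid y)$, it follows that $\|\partial_yq_f(\cdot\mid y)\|_1\le C(1+|y|)$.

Let $F_n$ and $F_0$ be the distribution functions of $\mathbb P_n$ and $\mathbb P_0$. Integration by parts yields
$$\|\mathcal R_n(f)-\mathcal R_0(f)\|_1\le U_n:=C\int(1+|y|)\,|F_n-F_0|(y)\,dy .$$
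We have $\mathbb E|F_n-F_0|\le\{F_0(1-F_0)/n\}^{1/2}$, and $Y$ is subgaussian. Hence $\mathbb EU_n\le Cn^{-1/2}$.

As in Lemma 1 of Di Marzio et al. (2026), $\mathcal R_0(f)-f=\int q_f(\cdot\mid y)(g_0-g_f)(y)\,dy$ has $L^1$ norm at most $\|g_0-g_f\|_1\le\|f-f_0\|_1$. The triangle inequality completes the proof. ∎

### Proof of Theorem 2

Put $r_n=\omega_{\underline\tau,s}(n^{-1/2})$, which has the stated order.

*Lower bound.* Take the pair in Theorem 1(ii) with $\tau=\underline\tau$. Put $D=\|f_\epsilon-f_*\|_q$ and $A=\{\|T_n-f_*\|_q\ge D/2\}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_{f_\epsilon}^n(A)^2\le(1+\epsilon^2)^n\,\mathbb P_{f_*}^n(A). \tag{S6}$$
On $A^c$ we have $\|T_n-f_\epsilon\|_q\ge D/2$. With $\epsilon^2=1/n$, either $\mathbb P^n_{f_*}(A)\ge1/(4e)$ or $\mathbb P^n_{f_\epsilon}(A^c)\ge1/2$. One of the two risks is therefore at least $D/(8e)\ge cr_n$.

*The estimator.* For integers $0\le j\le(\overline\tau-\underline\tau)L$, put $\tau_j=\underline\tau+j/L$, and let $s_n^2=s^2+2\overline\tau/L$. Let $m_j$ be the integer $m(n^{-1/2})$ from the proof of Theorem 1(i), computed at $(\tau_j,s_n)$.

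For an integer $z\ge1$, call $f$ *$z$-feasible* if it passes the test $(\tau_j,s_n,k)$ at level $z+j+m_j-k$, for every $j$ and every $k\le m_j$. Let $f^{(z)}$ be a $z$-feasible element of $\mathcal M_{\tau_j}$ with $j$ as large as possible, or $\phi_{\underline\tau}$ if there is none. Following Lepski's method, define
$$\bar z=\min\bigl\{z:\ \|f^{(z)}-f^{(z')}\|\le z'^2r_n\text{ for all }z'\ge z\bigr\},\qquad \bar f=f^{(\bar z)}.$$
The minimum exists because $\|\cdot\|$ is bounded on $\mathcal M_{\underline\tau}$.

*Upper bound.* Let $f_0\in\mathcal C(\tau,s)$ with $\tau_j\le\tau<\tau_j+1/L$. By Lemma S3, $f_0\in\mathcal C(\tau_j,s_n)$ with $4C_0$ in place of $C_0$. Let $Z$ be the smallest $z$ for which $f_0$ is $z$-feasible. Summing the failure probabilities gives $\Pr(Z>z)\le Ce^{-z}$.

For $z\ge Z$, both $f_0$ and $f^{(z)}$ are $z$-feasible and belong to $\mathcal M_{\tau_j}$. The test levels are at most $z(1+j)(1+m_j-k)$. Proposition 1 at $(\tau_j,s_n)$ and (3) therefore give $\|f^{(z)}-f_0\|\le zVr_n$, where
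$$Vr_n=C(1+j)\Bigl[\sqrt{m_j}\,e^{-\lambda m_j}+\sum_{k\le m_j}\frac{(1+m_j-k)e^{(\kappa-\lambda)k}}{(k+1)^{1/4}}\Bigl\{\Bigl(\frac{\mathbb P_n\psi_k^2}n\Bigr)^{1/2}+\frac{\|\psi_k\|_\infty}n\Bigr\}\Bigr].$$
By (2), $\theta(\tau_j,s_n)\ge\theta(\underline\tau,s)+(cj-C)/L$. Minkowski's inequality and (S3) yield
$$(\mathbb EV^2)^{1/2}\le C(1+j)\,\omega_{\tau_j,s_n}(n^{-1/2})/r_n\le C(1+j)e^{-cj/2}\le C.$$

Put $z^*=\lceil\max(Z,2V)\rceil$. For $z'\ge z^*$ we have $\|f^{(z^*)}-f^{(z')}\|\le2z'Vr_n\le z'^2r_n$, so $\bar z\le z^*$. Consequently
$$\|\bar f-f_0\|\le\|\bar f-f^{(z^*)}\|+\|f^{(z^*)}-f_0\|\le2(z^*)^2r_n ,$$
and $\mathbb E(z^*)^2\le C$. Proposition 2 gives the claim for $\mathcal R_n(\bar f)$, since $\theta<1$. ∎

### Proof of Theorem 3

**(i)** The density $f_0$ is infeasible with probability at most $CL^6/n$, and $\|\widetilde f-f_0\|\le CL$ always. This event contributes $O(L^7/n)$ to the risk.

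Round $\tau$ down to $\tau_1\in\mathcal T_n$, and round $(s^2+\tau^2-\tau_1^2)^{1/2}$ up to $s_1\in\mathcal T_n$. By Lemma S3, $f_0\in\mathcal C(\tau_1,s_1)$ with constant $4C_0$. Also $|\theta(\tau_1,s_1)-\theta|\le C/L$.

Put $\epsilon^2=L/n$. If $f_0$ is feasible, then $\widetilde\tau\ge\tau_1$, so $\widetilde f\in\mathcal M_{\tau_1}$. The functions $\psi_k$ attached to $(\tau_1,s_1)$ then satisfy
$$|(\mathbb P_{\widetilde f}-\mathbb P_0)\psi_k|\le3\epsilon(\mathbb P_n\psi_k^2)^{1/2}+12\epsilon^2\|\psi_k\|_\infty,\qquad k\le L^2.$$
Apply Proposition 1 with $m=m(\epsilon)\le L^2$ and take expectations. Jensen's inequality and (S3) give
$$\mathbb E\|\widetilde f-f_0\|\le C\omega_{\tau_1,s_1}(\epsilon)+CL^7/n\le Cn^{-\theta/2}L^{1/2}.$$
Proposition 2 gives the posterior bound.

**(ii)** Use the notation of (S6), now at $(\tau,s)$ and with $\epsilon^2=\delta L/(2n)$. Then $D\ge cn^{-\theta/2}L^{1/2}$. Since $f_*\in\mathcal C(\tau',s)$, Markov's inequality gives $\mathbb P^n_{f_*}(A)\le n^{-\delta}$ for large $n$. By (S6), $\mathbb P^n_{f_\epsilon}(A)\le n^{-\delta/4}$. The risk at $f_\epsilon\in\mathcal C(\tau,s)$ is thus eventually at least $D/4$. ∎

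### Proof of Corollary 1

*Approximation.* We use moment matching, as in Ghosal and van der Vaart (2001) and the Laplace analysis of Di Marzio et al. (2026). Conditioning $Q_0$ on $[-M,M]$, with $M=2s\sqrt L$, changes $f_0$ by $O(n^{-2})$ in $L^1$.

By Carathéodory's theorem, some law with at most $r$ atoms in $[-M,M]$ has the same first $r-1$ moments as the conditioned law. Taylor's formula and $\|\phi_\tau^{(r)}\|_1\le\tau^{-r}\sqrt{r!}$ bound the further error by $2(M/\tau)^r/\sqrt{r!}$. This is at most $n^{-2}$ for $r=\lceil CL\rceil$. Imposing the weight floor costs at most $2rn^{-u}$.

The sieve thus contains an $f^\circ$ with $O(L)$ components and $\|f^\circ-f_0\|_1=o(1/n)$. The two sample laws are at total variation distance $o(1)$. Hence $\ell_n(f^\circ)\ge\ell_n(f_0)-\log2$ with probability tending to one.

*Likelihood bound.* Let $f$ be a $K$-component sieve element. Round its weights up to multiples of $n^{-2}$ and its locations to multiples of $1/n$. Increase each variance, by an amount between $1/n$ and $2/n$, to a multiple of $1/n$. Each normal density is then at most $1+C/n$ times its replacement.

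This gives a family of at most $n^{5K}$ functions such that each $g_f$ lies below a member $\bar g$ with $\int\bar g\le1+C/n$. Since $\|\sqrt{\bar g}-\sqrt{g_f}\|_2^2\le C/n$,
$$\int\sqrt{\bar gg_0}\le1-\tfrac14d_{\rm H}^2(g_f,g_0)+C/n .$$
Apply Markov's inequality to $\prod_i(\bar g/g_0)^{1/2}(Y_i)$ at $n^{6K}$ times its mean, and sum over $\bar g$ and $K$. With probability $1-O(1/n)$, every sieve element satisfies
$$\ell_n(f)-\ell_n(f_0)\le-\tfrac n2d_{\rm H}^2(g_f,g_0)+13KL .$$

Since $L_3\to\infty$, the penalty eventually exceeds $13KL$. Comparing the criterion at $\widehat f$ and at $f^\circ$ gives $nd_{\rm H}^2(g_{\widehat f},g_0)\le CL_3L^2$ with probability tending to one. As $\widehat f\in\mathcal M_{\underline\sigma_G}$, the latent bounds follow from Lemma S3, Theorem 1(i) and Proposition 2. ∎

## S2. Technical Hermite bounds

For $\nu\ge1$, define
$$D_\nu(x)=|x^2-\nu|+\nu^{1/3},\qquad E_\nu(x)=\min_{a\ge0}\exp\{(\nu a-x^2\tanh a)/2\}.$$
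The function $E_\nu$ is nondecreasing in $\nu$ and equals one for $x^2\le\nu$. For $x^2\ge\nu$, the minimum occurs at $\cosh a=|x|/\sqrt\nu$, and $E_\nu(x)=\exp\{-\int_{\sqrt\nu}^{|x|}(t^2-\nu)^{1/2}dt\}$.

We use the following classical facts. For (H1), (H2) and (H5), see Szegő (1975). Fact (H3) is the order-of-magnitude form of the uniform Airy approximation (Olver, 1959). Fact (H4) is the Christoffel function estimate in Theorem 1.1 of Levin and Lubinsky (1992).

**(H1)** $xh_k=\sqrt{k/2}\,h_{k-1}+\sqrt{(k+1)/2}\,h_{k+1}$ and $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$. In particular, $\|xh_k\|_2^2=\|h_k'\|_2^2=k+\frac12$ and $h_k''=(x^2-2k-1)h_k$.

**(H2)** For $a>0$, Mehler's formula holds:
$$\sum_{k\ge0}e^{-ak}h_k(x)h_k(x')=\{\pi(1-e^{-2a})\}^{-1/2}\exp\Bigl\{-\frac{x^2+x'^2}2\coth a+\frac{xx'}{\sinh a}\Bigr\}.$$

**(H3)** With $\nu=2k+1$ and absolute constants, $|h_k|\le CD_\nu^{-1/4}E_\nu$ on $\mathbb R$, and $|h_k|\ge cD_\nu^{-1/4}E_\nu$ on $\{x^2\ge\nu\}$.

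**(H4)** $\sum_{j\le N}h_j(y)^2\ge cD_{2N+1}(y)^{1/2}$ for $y^2\le2N+1$.

**(H5)** As $k\to\infty$, $h_k(x)=\pi^{-1/2}(2/k)^{1/4}\{\cos(\sqrt{2k}\,x-k\pi/2)+o(1)\}$ uniformly on compact sets.

**Lemma S1 (Elementary consequences).** *For all $k$ and $x$,*
$$\|h_k\|_3\le C(k+1)^{-1/12},\qquad |h_k(x)|\le C(k+1)^{-1/4}(1+|x|),\qquad \|h_k'\|_\infty\le C(k+1)^{1/4}.$$
*Moreover, uniformly in $a\ge\kappa$,*
$$|h_k(x)|\le C(k+1)^{-1/4}\exp[\{(2k+1)a-x^2\tanh a\}/2]. \tag{S7}$$

*Proof.* Put $\nu=2k+1$. The first bound follows from (H3) and $\int|x^2-\nu|^{-3/4}dx=C\nu^{-1/4}$. The second follows from (H3) by separating $x^2\le k$ from $x^2>k$.

The function $h_k'^2+(\nu-x^2)h_k^2$ has derivative $-2xh_k^2$ and is $O(\sqrt\nu)$ at zero. This bounds $h_k'$ on $[0,\sqrt\nu]$. Beyond $\sqrt\nu$, the function $h_k$ is positive and convex and tends to zero, so $|h_k'|$ decreases. This proves the third bound.

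For (S7), choose $c$ with $(1+c)\tanh\kappa<\kappa$. If $x^2\ge(1+c)\nu$, use (H3). Otherwise the exponential in (S7) is at least $e^{c'\nu}$, because $\tanh a/a$ decreases, while $|h_k|\le C$. ∎

**Lemma S2 (Simultaneous diagonalization).** *There are positive $c_1,c_2,\alpha_1,\gamma$, depending continuously on $(\tau,s)$, such that*
$$\phi_\tau(w-u)=\sum_ke_k(w)b_k(u),\qquad e_k(w)=c_1e^{-\lambda k}e^{-\gamma w^2}h_k(\alpha_1w),$$
$$\phi_\sigma(y-u)=c_2e^{-y^2/(4S)}\sum_ke^{-\kappa k}h_k(\alpha y)b_k(u).$$
*Consequently $\mathbb P_f\psi_k=(c_2/\alpha)e^{-\kappa k}\int b_k\,dQ$ for $f=\phi_\tau*Q$. For $f_0\in\mathcal C(\tau,s)$,*
$$\|e_k\|\le C(k+1)^{-1/4}e^{-\lambda k},\qquad \|\psi_k\|_\infty\le C(k+1)^{-1/4}e^{\kappa k},\qquad \mathbb P_0\psi_k^2\le C(k+1)^{1/2}.$$

*Proof.* For $v\in\{\tau,\sigma\}$, compare $\phi_v(w-u)e^{-u^2/(2s^2)}$ with (H2) at $x=\beta u$ and $x'=\alpha_vw$. The coefficients of $u^2$ and $uw$ in the exponents agree when
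$$\tanh a=\frac{v^2}{p(s^2+v^2)},\qquad \alpha_v=\frac{\sinh a}{\beta v^2}.$$
This gives $a=\lambda$ for $v=\tau$ and $a=\kappa$ for $v=\sigma$. The remaining factor is a constant times $e^{-\gamma_vw^2}$, where
$$2v^2\gamma_v=1-\frac{s^2\cosh^2a}{s^2+v^2}.$$
This quantity is positive because $\tanh a<p$. For $v=\sigma$, substitution gives $\gamma_v=1/(4S)$ and $\alpha_v=\alpha$. Both expansions follow, and orthonormality gives the formula for $\mathbb P_f\psi_k$.

The bound on $\|e_k\|$ follows from Lemma S1. The bound on $\|\psi_k\|_\infty$ is (S7) with $a=\kappa$.

For the last bound, the tail condition gives $\int e^{tu}dQ_0\le C(1+|t|)e^{s^2t^2/2}$. Combine this with $\phi_\sigma(y-u)\le Ce^{\sigma^2t^2/2-t(y-u)}$ at $t=y/S$ to get $g_0(y)\le C(1+|y|)e^{-y^2/(2S)}$. By (H1), $\mathbb P_0\psi_k^2\le C\int(1+|x|)h_k^2\le C(k+1)^{1/2}$. ∎

**Lemma S3 (Lowering the scale).** *If $f_0\in\mathcal C(\tau,s)$, $0<\tau_1\le\tau$ and $s_1^2\ge s^2+\tau^2-\tau_1^2$, then $f_0\in\mathcal C(\tau_1,s_1)$ with $4C_0$ in place of $C_0$.*

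*Proof.* The new mixing variable is $U+vZ$, where $U\sim Q_0$, $Z$ is standard normal and $v^2=\tau^2-\tau_1^2$. For $t\ge0$,
$$\Pr(U+vZ>t)\le\Pr(vZ>t)+C_0\mathbb Ee^{-(t-vZ)^2/(2s^2)}\le(1+C_0)e^{-t^2/\{2(s^2+v^2)\}}.$$
The left tail is treated in the same way. ∎

**Lemma S4 (A sum-of-squares bound for the remainder).** *Let $m=2N\ge C$, $\nu=2m+2$ and $J=\{u:\beta|u|>\sqrt\nu\cosh\kappa\}$. Put*
$$\rho^*(w,u)=\phi_\tau(w-u)\mathbf 1\{u\notin J\}-\sum_{k<m}e_k(w)b_k(u).$$
*There are $\eta_0,\dots,\eta_N\ge0$ with $\sum_j\eta_j\le C$ such that*
$$\|\rho^*(\cdot,u)\|\le e^{-\lambda m}\sum_{j\le N}\eta_jG_j(u)\qquad\text{for all }u.$$

*Proof.* By symmetry, take $u\ge0$. Write $x=\beta u$ and $y=x/\sqrt2$, so that $e^{u^2/(2s^2)}=e^{px^2/2}$. Put $x_1=\sqrt\nu\cosh\kappa$ and
$$W(x)=h_N(y)^2+m^{-1/4}\sum_{j\le N}(N-j+1)^{-3/4}h_j(y)^2 .$$
The coefficients in $W$ have bounded sum. It therefore suffices to prove
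$$\|\rho^*(\cdot,u)\|\le Ce^{-\lambda m}e^{px^2/2}W(x). \tag{S8}$$

*Step 1: lower bounds for $W$.* We have $E_{2N+1}(y)^2=E_\nu(x)$ and $D_{2N+1}(y)\asymp D_\nu(x)$. By (H3),
$$W(x)\ge cD_\nu(x)^{-1/2}E_\nu(x),\qquad x\ge\sqrt\nu. \tag{S9}$$

Now let $x\le\sqrt\nu$, and put $i_j=y^2-2j-1$. When $i_j>0$, the integral in $E_{2j+1}(y)$ is at least $i_j^{3/2}/(3y)$. Thus (H3) gives
$$h_j(y)^2\le Ci_j^{-1/2}\exp(-ci_j^{3/2}/\sqrt N).$$
For $B>2$, the terms with $i_j\ge BN^{1/3}$ have sum at most $CN^{1/6}\int_{B-2}^\infty t^{-1/2}e^{-ct^{3/2}}dt$. For a large constant $B$, this is at most half the lower bound in (H4).

The other indices satisfy $N-j+1\le CD_\nu(x)$. They therefore contribute at least $cm^{-1/4}D_\nu^{-3/4}D_\nu^{1/2}$ to $W$. Combining this with (S9), and using $D_\nu\le Cm$ on $[0,x_1]$, we obtain
$$e^{px^2/2}W(x)\ge cm^{-1/4}\Omega(x)\quad\text{on }[0,x_1],\qquad \Omega(x):=e^{px^2/2}D_\nu(x)^{-1/4}E_\nu(x). \tag{S10}$$

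*Step 2: the range $x\le\sqrt\nu$.* Here $\rho^*=\sum_{k\ge m}e_kb_k$, and $D_{2k+1}(x)\ge cD_\nu(x)$ for all $k\ge m$. By (H3) and Lemma S2,
$$\|\rho^*(\cdot,u)\|\le Cm^{-1/4}e^{-\lambda m}\Omega(x). \tag{S11}$$
With (S10), this proves (S8) in this range.

*Step 3: the range $\sqrt\nu\le x\le x_1$.* Termwise bounds would lose a power of $m$ here, so we use a differential identity. By (H1),
$$b_k'=A_kb_{k-1}-B_{k+1}b_{k+1},\qquad A_k=\beta(1+p)\sqrt{k/2},\quad B_k=\beta(1-p)\sqrt{k/2}.$$
The series in Lemma S2 converges geometrically and can be differentiated termwise. Comparing coefficients in $(\partial_u+\partial_w)\phi_\tau(w-u)=0$ gives $e_k'=B_ke_{k-1}-A_{k+1}e_{k+1}$. The derivative of the partial sum telescopes, and
$$\frac d{du}\rho^*(w+u,u)=A_me_m(w+u)b_{m-1}(u)+B_me_{m-1}(w+u)b_m(u).$$
By (H3) and Lemma S2, the right side has norm at most $Cm^{1/4}e^{-\lambda m}\Omega(x)$ as a function of $w$.

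On the present range, for large $m$,
$$(\log\Omega)'(x)=px-\sqrt{x^2-\nu}-\frac x{2D_\nu(x)}\ge x\bigl(p-\tanh\kappa-\nu^{-1/3}\bigr)\ge c\sqrt m .$$
Hence $\Omega$ increases there, and $\int_{\sqrt\nu}^x\Omega\le Cm^{-1/2}\Omega(x)$. The norm is translation invariant, so integrating the identity from $x=\sqrt\nu$ extends (S11) to this range. Again (S8) follows from (S10).

*Step 4: the range $x>x_1$.* Now $\rho^*=-\sum_{k<m}e_kb_k$. Define $a>\kappa$ by $\cosh a=x/\sqrt\nu$. By (S7) and Lemma S2,
$$\|\rho^*(\cdot,u)\|\le Ce^{px^2/2}E_\nu(x)\sum_{k<m}(k+1)^{-1/2}e^{-\lambda k}e^{-(m-k+1/2)a}.$$
Since $a>\kappa>\lambda$, the sum is at most $Cm^{-1/2}e^{-\lambda m}e^{-a}\le Ce^{-\lambda m}/x$. Finally $D_\nu(x)\le x^2$, so (S9) gives (S8). ∎
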